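# A Short Proof of the Existence Criterion for Best Max-Norm Exponential Fits of Admissible Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabello Sánchez, Fernández Torvisco and Arias determined which admissible (roughly, decreasing and convex) finite datasets have a best max-norm approximation of the form $ae^{kt}+b$. We give a short, self-contained proof of their theorem, including uniqueness and the signs of $a$ and $k$. For fixed $k$, twice the least error is the larger of two explicit continuous functions of $k$. Any point where they agree is an optimal exponent, so existence follows from the intermediate value theorem.

## 1. Introduction

The main goal of this note is to give a short proof of the theorem in Section 4 of [1], which decides when an admissible dataset has a best exponential approximation. A secondary goal is to show that the same argument, together with two reflections, covers every dataset with at least three points.

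Section 2 studies three observations at a time. Section 3 treats the limit $k\to-\infty$. Section 4 passes to datasets of arbitrary size and proves the theorem, and Section 5 contains two examples.

A *dataset* $(\mathfrak t,T)$ consists of real numbers $t_1<\dots<t_n$ and $T_1,\dots,T_n$, with $n\ge3$. The *residuals* of a function $f$ are the numbers $T_l-f(t_l)$, and its *error* is $\mathcal E(f)=\max_l|T_l-f(t_l)|$. Put

$$\mathcal F_k=\{ae^{kt}+b:a,b\in\mathbb R\}\quad(k\ne0),\qquad \mathcal F_0=\{at+b:a,b\in\mathbb R\},\qquad \mathcal F=\bigcup_{k\in\mathbb R}\mathcal F_k .$$

Every member of $\mathcal F$ is constant or strictly monotone. An *exponential* is a function $ae^{kt}+b$ with $ak\neq0$. We call $f\in\mathcal F$ *the best approximation* if $\mathcal E(f)<\mathcal E(g)$ for every other $g\in\mathcal F$.

Let $H=\max\{T_2,\dots,T_n\}$ and $L=\min\{T_2,\dots,T_n\}$. A *rebound* is a pair of indices $2\le p<q\le n$ with $T_p=L$ and $T_q=H$. The obstruction found in [1] is that the first observation is the largest and the second largest value occurs after the smallest. With ties treated as in the proof given there, it reads

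$$\spadesuit\qquad T_1=\max\{T_1,\dots,T_n\}\ \text{ and there is a rebound.}$$

A dataset is *admissible* if its best line has negative slope and the extreme residuals of that line form a positive, a negative and a positive block, in this order (Definition 1). For admissible data, Theorem 1 gives two alternatives:

- If $\spadesuit$ fails, the best approximation exists and is an exponential with $a>0$ and $k<0$.
- If $\spadesuit$ holds, the errors of exponentials have infimum $(H-L)/2$, and it is not attained.

These alternatives were outlined in [2, Section 2.4] and established in [1]. That proof uses the quasiconvexity of the least error as a function of $k$, which is the main theorem of [2]. It also uses a solution of the four-point problem by Descartes' rule of signs, the continuity and limits of the best fit as $k$ varies, a case analysis, and perturbations near $k=0$ and $k=-\infty$. We replace these steps by a single sign change of an explicit function.

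Several ingredients are known, although we prove all that we use. Lemmas 2 and 4 are the two-dimensional case of the linear theory of Chebyshev and de la Vallée Poussin [4]; see also [2, Proposition 2.3]. Lemma 1 is implicit, with another proof, in [2, Lemma 2.10], and the limit in Lemma 3(b) comes from [1, 2]. Proposition 1 is a form of the classical sufficiency of alternation, studied for this family and related ones by Rice [5] and Dunham [6].

The closest earlier idea is in [3, Section 4]. Its authors observe, relying on the results of [1], that the type of alternation switches at the optimal exponent, and they use this to locate that exponent. Here we measure the switch by an explicit continuous function and use it to prove existence.

## 2. Three-point datasets

We first attach to any three observations a monotone function of $k$ whose absolute value bounds the error from below. A *triple* is $\tau=(i,j,m)$ with $1\le i<j<m\le n$. For $k\in\mathbb R$ define

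$$\lambda_\tau(k)=\frac{\int_{t_j}^{t_m}e^{ks}\,ds}{\int_{t_i}^{t_m}e^{ks}\,ds}\in(0,1),\qquad D_\tau(k)=\lambda_\tau(k)\,(T_i-T_m)+T_m-T_j. \tag{1}$$

Geometrically, $D_\tau(k)$ is the signed height, above the middle observation, of the member of $\mathcal F_k$ through the two outer ones.

**Lemma 1.** *The function $\lambda_\tau$ is continuous and strictly increasing on $\mathbb R$, and it tends to $0$ as $k\to-\infty$.*

*Proof.* Continuity is clear. In

$$\frac{\lambda_\tau(k)}{1-\lambda_\tau(k)}=\frac{\int_{t_j}^{t_m}e^{k(s-t_j)}\,ds}{\int_{t_i}^{t_j}e^{k(s-t_j)}\,ds},$$

the upper integral strictly increases with $k$ and the lower one decreases. For $k<0$, the upper one is at most $1/|k|$ and the lower one is at least $t_j-t_i$. ∎

We say that $f$ *alternates on $\tau$ with sign* $\delta\in\{1,-1\}$ if its residuals $\rho_l=T_l-f(t_l)$ satisfy

$$\rho_i=-\rho_j=\rho_m=\delta\,\mathcal E(f).$$

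The case $\mathcal E(f)=0$ is allowed.

**Lemma 2.** *Let $f\in\mathcal F_k$ and $\delta\in\{1,-1\}$. Then $\delta D_\tau(k)\le2\mathcal E(f)$, with equality if and only if $f$ alternates on $\tau$ with sign $\delta$.*

*Proof.* Write $\lambda=\lambda_\tau(k)$. Since $f'(s)$ is a constant multiple of $e^{ks}$, we have $\lambda\,(f(t_i)-f(t_m))+f(t_m)-f(t_j)=0$. Subtracting this from (1) gives

$$D_\tau(k)=\lambda\rho_i+(1-\lambda)\rho_m-\rho_j .$$

Both claims follow, because $0<\lambda<1$ and $|\rho_l|\le\mathcal E(f)$. ∎

## 3. Limit cases

The two functions that we will compare are

$$U(k)=\max_\tau D_\tau(k),\qquad V(k)=\max_\tau\bigl(-D_\tau(k)\bigr).$$

They are continuous on $\mathbb R$, since there are finitely many triples. The next lemma shows how rebounds govern the limit $k\to-\infty$.

**Lemma 3.**

*(a) If there is no rebound, then $U(k)<V(k)$ for all sufficiently negative $k$.*

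*(b) If there is a rebound and $T_1>H$, then $\mathcal E(f)>(H-L)/2$ for every $f\in\mathcal F$, and there are exponentials whose errors tend to $(H-L)/2$ as $k\to-\infty$.*

*Proof.* (a) By (1) and Lemma 1, as $k\to-\infty$,

$$U(k)\to\max_{2\le p<q\le n}(T_q-T_p),\qquad V(k)\to\max_{2\le p<q\le n}(T_p-T_q).$$

The larger of these limits is $H-L$, and the first equals $H-L$ only if there is a rebound.

(b) Let $(p,q)$ be a rebound and put $\mu=(H+L)/2$. If $\mathcal E(f)\le(H-L)/2$, then $f(t_1)>\mu$ and $f(t_p)\le\mu\le f(t_q)$. Such an $f$ is neither constant nor strictly monotone, so $f\notin\mathcal F$.

On the other hand, as $k\to-\infty$ the values of $\mu+(T_1-H)e^{k(t-t_1)}$ at $t_1,\dots,t_n$ converge to

$$\bigl(T_1-\tfrac12(H-L),\ \mu,\ \dots,\ \mu\bigr).$$

The max-norm distance from this vector to $T$ is $(H-L)/2$. ∎

## 4. Datasets of arbitrary size

Lemma 4 solves the problem for fixed $k$. Proposition 1 shows that any solution of $U(k)=V(k)$ is an optimal exponent. Theorem 1 then follows by comparing $U$ and $V$ at $0$ and near $-\infty$.

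**Lemma 4.** *For every $k\in\mathbb R$, some $f_k\in\mathcal F_k$ alternates on a triple. Any such function has strictly smaller error than every other member of $\mathcal F_k$, and*

$$2\mathcal E(f_k)=\max\{U(k),V(k)\}. \tag{2}$$

*Proof.* Evaluation at $t_1,\dots,t_n$ maps $\mathcal F_k$ onto a linear subspace of $\mathbb R^n$, so some $f\in\mathcal F_k$ has least error. Suppose that $f$ alternates on no triple. Then $\mathcal E(f)>0$, and the residuals of modulus $\mathcal E(f)$, read in order, change sign at most once. The space $\mathcal F_k$ contains strictly increasing and strictly decreasing functions vanishing at any prescribed point. Hence some $h\in\mathcal F_k$ has the sign of each of these residuals at the corresponding $t_l$. Then $\mathcal E(f+\varepsilon h)<\mathcal E(f)$ for small $\varepsilon>0$, a contradiction.

Now let $f_k\in\mathcal F_k$ alternate on $\tau$ with sign $\delta$. Lemma 2 gives (2), and it gives $2\mathcal E(f_k)=\delta D_\tau(k)\le2\mathcal E(g)$ for every $g\in\mathcal F_k$. If equality holds, the same lemma shows that $g$ and $f_k$ have equal residuals on $\tau$. Then $g-f_k\in\mathcal F_k$ has three zeros, so $g=f_k$. ∎

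**Proposition 1.** *If $U(k)=V(k)$, or if $f_k$ is constant, then $f_k$ is the best approximation.*

*Proof.* A constant $f_k$ belongs to every $\mathcal F_\kappa$, and Lemma 4 applies to it in each of them. So suppose that $f_k$ is strictly monotone and $U(k)=V(k)$. By (2), there are triples $\sigma$ and $\tau$ with

$$D_\sigma(k)=-D_\tau(k)=2\mathcal E(f_k).$$

By Lemma 2, $f_k$ alternates on both. For each of them, the coefficient $T_i-T_m$ in (1) therefore equals $f_k(t_i)-f_k(t_m)$. So the two coefficients are nonzero and have the same sign. By Lemma 1, $D_\sigma$ and $-D_\tau$ are strictly monotone in opposite directions. For $\kappa\ne k$ and $g\in\mathcal F_\kappa$, Lemma 2 now gives

$$2\mathcal E(g)\ \ge\ \max\{D_\sigma(\kappa),-D_\tau(\kappa)\}\ >\ 2\mathcal E(f_k). \tag{3}$$

The case $\kappa=k$ is covered by Lemma 4. ∎

**Definition 1** ([1]). Let $r=f_0$ be the best line, with error $E$ and residuals $\rho_l$. The dataset is *admissible* if $r$ has negative slope and there is a triple $(i,j,m)$ such that

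1. $\rho_i=-\rho_j=\rho_m=E$;
2. $\rho_l>-E$ whenever $l<i$ or $l>m$;
3. $\rho_l<E$ whenever $i<l<m$.

**Theorem 1** ([1]). *An admissible dataset has an exponential as its best approximation if and only if $\spadesuit$ fails. In that case the exponential has $a>0$ and $k<0$. If the dataset is admissible and $\spadesuit$ holds, the errors of exponentials have infimum $(H-L)/2$, and every member of $\mathcal F$ has larger error.*

*Proof.* Let $r$, $E$ and $(i,j,m)$ be as in Definition 1.

*Suppose that there is a rebound $(p,q)$.* Since $r$ is strictly decreasing, condition 1 gives

$$T_l\ge r(t_l)-E>T_j\ge L\quad(l<j),\qquad\quad T_l\le r(t_l)+E<T_i\quad(l>i).$$

The first chain forces $p\ge j$. Then $q>i$, and the second chain gives $T_i>T_q=H$. Hence $i=1$ and $T_1>H$. So $\spadesuit$ holds, and Lemma 3(b) gives the last assertion of the theorem. In particular, no exponential is best.

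*Suppose that there is no rebound*, so that $\spadesuit$ fails. Conditions 1 and 3, at $l=j$, give $E>0$. By conditions 1 and 2, every index with residual $-E$ lies strictly between $i$ and $m$. By condition 3, no index with residual $E$ lies there. Thus $r$ alternates on $(i,j,m)$ with sign $1$, and on no triple with sign $-1$. By Lemma 2,

$$U(0)=2E>V(0).$$

By Lemma 3(a) and the intermediate value theorem, $U(k)=V(k)$ for some $k<0$. By Proposition 1, $f_k(t)=ae^{kt}+b$ is the best approximation. Finally, $\mathcal E(f_k)\le E$ gives

$$f_k(t_i)\ge T_i-E=r(t_i)>r(t_j)=T_j+E\ge f_k(t_j),$$

so $a>0$. ∎

The following remarks recover some companion results of [1, 2]. They are not needed for the theorem.

**Remark 1** (Limits and quartets). Let the dataset be admissible, suppose that $\spadesuit$ fails, and let $f_k$ be the best approximation. The middle term of (3) grows as $\kappa$ moves away from $k$. So $f_k$ is also strictly better than any limit, on the data points, of exponentials whose exponents tend to $0$ or $\pm\infty$.

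Moreover, $f_k$ alternates with both signs. If $n\ge4$, its residuals therefore take the values $\pm\mathcal E(f_k)$ alternately at four indices. Proposition 1, applied to these four observations, shows that $f_k$ is their best approximation too.

**Remark 2** (Quasiconvexity). For any dataset, (2) says that $2\mathcal E(f_k)=\max_\tau|D_\tau(k)|$. Each $D_\tau$ is monotone, so the sublevel sets of $k\mapsto\mathcal E(f_k)$ are intersections of intervals. This function is therefore quasiconvex on $\mathbb R$.

**Remark 3** (Symmetric cases). Consider any dataset. If $r$ is constant or $U(0)=V(0)$, then $r$ is the best approximation by Proposition 1.

Otherwise, replacing $T$ by $-T$ if necessary, we may assume $U(0)>V(0)$. Reversing time preserves this inequality, so we may also assume that $r$ has negative slope. Now $E>0$, and $r$ alternates with sign $1$ but never with sign $-1$. Let $j$ be the middle index of an alternating triple, and let $i<j<m$ be the nearest indices on either side with residual $E$. This triple satisfies Definition 1, so Theorem 1 applies to the reflected data.

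## 5. Examples

Both examples have $\mathfrak t=(0,1,2,3)$, $H=3$ and $L=0$.

### 5.1. A dataset without a rebound

Take $T=(9,3,3,0)$. The best line is $\frac{15}2-3t$, with residuals $\frac32(1,-1,1,1)$, so the data are admissible. With $z=e^k$,

$$D_{(1,2,3)}=\frac{6z}{1+z},\qquad -D_{(2,3,4)}=\frac{3}{1+z}.$$

Both equal $2$ at $z=\frac12$, where $D_{(1,2,4)}=\frac67$ and $D_{(1,3,4)}=-\frac{12}7$. Thus $U=V=2$ at $k=-\log2$. The best approximation is $8\cdot2^{-t}$, with residuals $(1,-1,1,-1)$.

### 5.2. A dataset with a rebound

Exchange the last two values to get $T=(9,3,0,3)$. The best line is $\frac{13}2-2t$, with residuals $\frac12(5,-3,-5,5)$, so the data are still admissible. Now $(3,4)$ is a rebound, even though $H$ also occurs before the minimum. The errors of exponentials have infimum $\frac32$, and none attains it.
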